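\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\OPT}{OPT}

\title{A Fast-Rate Oracle Inequality for Blockmodels\\ by Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi (2016) showed that a semidefinite program can denoise a network almost as well as the best labeling under a specified $K$-class blockmodel. For $n$ nodes and density $\rho$, the normalized excess Kullback--Leibler risk is $O_P(1/\sqrt{n\rho})$, provided that all specified connection probabilities are of order $\rho$. We give a convex program over the semidefinite cone for which the excess risk is $O_P(K/(n\rho))$, with a universal constant. The oracle inequality has leading constant one. It holds for every matrix of edge probabilities, and simultaneously against all blockmodels with any number of classes. The estimate has no tuning parameters and is computable in polynomial time. We also show that $1/(n\rho)$ is the optimal rate for fixed $K\ge2$, and that Choi's estimators cannot improve on $1/\sqrt{n\rho}$.
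\end{abstract}

\section{Introduction}

The stochastic blockmodel \cite{holland} is often fitted to networks that it did not generate. It then serves as an approximation, much as a histogram does for a density \cite{wolfe}. The natural guarantee is an oracle inequality, which compares the risk of an estimate with that of the best blockmodel. Because the approximation error need not be small, it matters that the inequality have leading constant one.

Choi \cite[Theorem 1]{choi} obtained such an inequality in Kullback--Leibler (KL) loss for a polynomial-time estimator, allowing sparse networks with arbitrary edge probabilities. The normalized remainder is of order $1/\sqrt{n\rho}$, where $n\rho$ is essentially the average degree. The oracle may choose the labels, but it must use a parameter matrix that is given in advance and has all entries of order $\rho$. Faster rates are known in related settings. The results that we are aware of require an exponential search, or use squared loss, or restrict the range of the edge probabilities.

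In this paper we remove these restrictions together. We construct a polynomial-time estimate $\hat P$ such that, for every $n$ and every matrix $P$ of edge probabilities,
\[
\E\sum_{i<j}KL(P_{ij},\hat P_{ij})\le \min_{K,\,z,\,\theta}\Big\{\sum_{i<j}KL(P_{ij},\theta_{z_iz_j})+2500\,nK\Big\}.
\]
The minimum is over all $K\ge 1$, all labelings $z\in[K]^n$ and all symmetric $\theta\in[0,1]^{K\times K}$. A corresponding bound holds in probability. In Choi's normalization the remainder is of order $K/(n\rho)$, with no logarithmic factor. The proof uses no concentration inequality for the adjacency matrix. It rests on a deterministic bound for how far the solution of the program moves when one edge is added.

Section \ref{sec:form} defines the program and the estimate, and reviews earlier work. Section \ref{sec:conv} states the upper and lower bounds. Section \ref{sec:num} treats computation, and Section \ref{sec:ex} gives examples. The theorems are proved in the appendices.

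\section{Problem Formulation}\label{sec:form}

This section fixes the model, introduces the program, and explains how its solution is turned into an estimate of the edge probabilities.

\subsection{Preliminary Notation}

Let $n\ge2$. The letters $e$ and $f$ denote dyads $(i,j)$ with $1\le i<j\le n$, and $M_e=M_{ij}$. A symmetric matrix has the spectral splitting $M=M_+-M_-$, where $M_\pm\succeq0$ and $M_+M_-=0$. For $X\succeq0$, the matrices $X^{1/2}$ and $\min(X,I)$ are obtained by applying $\sqrt{t}$ and $\min(t,1)$ to the eigenvalues. For a block-diagonal matrix $M=\diag(M^{(1)},M^{(2)})$ with two $n\times n$ blocks, put
\[
[M]_i=M^{(1)}_{ii}+M^{(2)}_{ii},\qquad i\in[n].
\]
A term with coefficient zero, such as $0\log 0$, equals zero. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Generative Models}

\paragraph{General Model} We observe a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ with zero diagonal, where
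\begin{equation}\label{eq:model}
A_e\sim\operatorname{Bernoulli}(P_e)\quad\text{independently over dyads }e.
\end{equation}
Here $P\in[0,1]^{n\times n}$ is any symmetric matrix with zero diagonal. The complementary graph has adjacency matrix $\bar A$, with $\bar A_e=1-A_e$.

\paragraph{Stochastic Blockmodel} A $K$-class blockmodel is a matrix with entries $Q_{ij}=\theta_{z_iz_j}$, where $z\in[K]^n$ and $\theta\in[0,1]^{K\times K}$ is symmetric. We write $\mathcal B_K$ for the set of these matrices, and say that $P$ follows a $K$-class blockmodel if it agrees with one of them off the diagonal.

\subsection{Semidefinite Program}

If $Q\in\mathcal B_K$, then the entrywise square roots of $Q$ and of $1-Q$ have rank at most $K$. We therefore fit a matrix $R$ of square roots, using the Poisson form $\sum_e(R_e^2-2A_e\log R_e)$ of the negative log-likelihood. This function is convex in $R$.

We represent $R$ as a difference of positive semidefinite matrices. For symmetric $X=\diag(X^{(1)},X^{(2)})\in\mathbb R^{2n\times2n}$, let
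\[
R(X)=\sqrt n\,\big(X^{(1)}-X^{(2)}\big).
\]
Let $\cX$ be the closed convex cone of such matrices satisfying $X\succeq0$ and $R_e(X)\ge0$ for all $e$. Put $\tau(X)=1+\tr X^{1/2}$. The program is to minimize, over $X\in\cX$,
\begin{equation}\label{eq:sdp}
J_A(X)=\frac n2\|X\|_F^2-2\sum_eA_e\log R_e(X)+44\,n\tr X-\tau(X)^2 .
\end{equation}
The trace term favors low rank. The last term is convex, and it supplies curvature in the directions where $X$ has small eigenvalues. Lemma \ref{le:sol} shows that there is a unique minimizer, which we denote by $\hat X(A)$.

\subsection{Matrix Denoising}\label{sec:est}

Let $X=\hat X(A)$. To each node attach the two scores
\begin{equation}\label{eq:hw}
h_i=[\min(X,I)]_i,\qquad w_i=\frac{[X^{1/2}]_i}{\tau(X)},
\end{equation}
and for $e=(i,j)$ put
\begin{align}
s_e&=8(h_i+h_j)+32n\,(h_iw_j+w_ih_j+2w_iw_j),\label{eq:s}\\
U_e&=R_e(X)^2+s_e.\notag
\end{align}
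The term $s_e$ is a data-driven form of add-one smoothing. It bounds the amount by which the fitted value at $e$ would rise if $e$ were made an edge.

Let $\bar U_e$ be computed in the same way from $\bar A$. The estimate is the symmetric matrix with zero diagonal and
\begin{equation}\label{eq:Phat}
\hat P_e=\frac{U_e}{U_e+\bar U_e}.
\end{equation}
It requires two solutions of \eqref{eq:sdp}, and its only input is $A$.

\subsection{Discussion}

\paragraph{Related Work} The closest result is \cite[Theorem 1]{choi}, restated in Section \ref{sec:ass}. Its proof uses Grothendieck's inequality, following \cite{guedon}. For label recovery in community detection, that approach has been sharpened to exponential rates \cite{fei1,fei2}. Those results assume planted classes, and we do not study label recovery here.

Without computational limits, least squares over $\mathcal B_K$ attains the minimax rate in squared loss, with complexity term $n\log K+K^2$ \cite{gao,klopp}. Gaucher and Klopp \cite{gaucher} bound the squared error of restricted maximum likelihood by a constant multiple of the KL approximation error, plus a remainder that depends on the ratio of the largest to the smallest probability. Progressive mixtures \cite{catoni,yang} give KL oracle inequalities with leading constant one, but here they would sum over all $K^n$ labelings.

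Among efficient methods, singular value thresholding \cite{chatterjee} attains the rate $K/(n\rho)$ in normalized squared loss when $\max_e P_e=O(\rho)$ and the degrees grow polylogarithmically \cite{xu}. Chen et al.\ \cite{chen} remove the degree condition. They also allow misspecification, with a constant factor on the approximation error. Trace-norm penalties give leading constant one in squared loss, with a remainder governed by the operator norm of the noise \cite{klt}. Lafond \cite{lafond} gives a KL analogue for exponential families, with bounded natural parameters and a logarithmic factor. McRae and Davenport \cite{mcrae} avoid lower bounds on the entries, in squared loss. They note that Hellinger-type losses are difficult because entrywise square roots do not preserve low rank in general. Blockmodels are an exception, and we exploit this.

Several ingredients of our construction are known. Refitting with a virtual observation and then normalizing is the idea of the sample minmax predictor of Mourtada and Ga\"iffas \cite{mourtada}, and $U_e$ is an explicit upper bound on such a refitted value. Differences of positive semidefinite matrices are used for matrix prediction in \cite{hazan}. The regularizer $-\tr X^{1/2}$ is studied in \cite{allenzhu}. What we add is the squared form $-\tau(X)^2$ combined with the square-root parametrization. This yields a stability bound (Lemma \ref{le:stab}) whose sum over all dyads is paid for by the trace penalty on every graph (Lemma \ref{le:basic}).

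\section{Convergence Analysis}\label{sec:conv}

Section \ref{sec:pre} defines the loss. Section \ref{sec:ass} recalls the conditions and the conclusion of Choi's theorem, and Section \ref{sec:res} gives our results.

\subsection{Preliminaries}\label{sec:pre}

Let $KL(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define
\[
\cK(P,Q)=\sum_eKL(P_e,Q_e),\qquad \OPT_K(P)=\min_{Q\in\mathcal B_K}\cK(P,Q).
\]
The expected density is $\rho=\binom n2^{-1}\sum_eP_e$.

\subsection{Assumptions}\label{sec:ass}

Our upper bounds assume only \eqref{eq:model}. The following conditions, from \cite{choi}, are needed for the comparison.

\begin{assumption}\label{as:1}
$\rho\ge1/n$.
\end{assumption}

\begin{assumption}\label{as:2}
A matrix $\hat\theta\in[0,1]^{K\times K}$ is given, and for a constant $c$ all of its odds $\hat\theta_{ab}/(1-\hat\theta_{ab})$ lie in $[\rho/c,\,c\rho]$.
\end{assumption}

Choi's randomized estimate $\tilde P$ takes its off-diagonal values among the entries of $\hat\theta$. Under these assumptions, \cite[Theorem 1]{choi} states that
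\begin{equation}\label{eq:choi}
\frac1{n^2\rho}\sum_{i,j}KL(P_{ij},\tilde P_{ij})\le\frac1{n^2\rho}\min_{z\in[K]^n}\sum_{i,j}KL(P_{ij},\hat\theta_{z_iz_j})+O_P\Big(\frac1{\sqrt{n\rho}}\Big),
\end{equation}
with constants depending on $K$ and $c$.

\subsection{Results}\label{sec:res}

Theorem \ref{th:main} is the main result.

\begin{theorem}\label{th:main}
Let $A$ follow \eqref{eq:model} with arbitrary $P$, and let $\hat P$ be given by \eqref{eq:Phat}. Then almost surely
\[
\cK(P,\hat P)\le\min_{K\ge1}\big\{\OPT_K(P)+2500\,nK\big\}+\xi,
\]
where the random variable $\xi$ satisfies $\E\xi=0$ and $\E\xi^2\le Cn^2\sqrt\rho$.
\end{theorem}

Taking expectations gives the inequality in the introduction. By Chebyshev's inequality, $\xi\le tn$ with probability at least $1-C\sqrt\rho/t^2$. Hence, whenever $\rho>0$ and for any $K$, which may grow with $n$,
\begin{equation}\label{eq:new}
\frac1{n^2\rho}\sum_{i,j}KL(P_{ij},\hat P_{ij})\le\frac1{n^2\rho}\min_{\theta}\min_{z\in[K]^n}\sum_{i,j}KL(P_{ij},\theta_{z_iz_j})+O_P\Big(\frac K{n\rho}\Big),
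\end{equation}
with universal constants. Compared with \eqref{eq:choi}, the rate in $n\rho$ is squared, the oracle also chooses $\theta$, and both assumptions are dropped.

Theorem \ref{th:rank} shows that the same estimate competes with any matrix whose entrywise square roots have good upper approximations of low rank.

\begin{theorem}\label{th:rank}
Let $A$ follow \eqref{eq:model} with arbitrary $P$. Let $Q,G,\bar G\in[0,1]^{n\times n}$ be fixed symmetric matrices with $G_e^2\ge Q_e$ and $\bar G_e^2\ge1-Q_e$ for all $e$. If $G$ and $\bar G$ have rank at most $k$, where $k\ge1$, then
\[
\E\,\cK(P,\hat P)\le\cK(P,Q)+\sum_e(G_e^2+\bar G_e^2-1)+2500\,nk.
\]
\end{theorem}

Theorem \ref{th:lower} gives two lower bounds from one construction. Part (a) is the KL form of a known minimax bound \cite{gao,klopp}. Part (b) explains why the estimator had to be changed.

\begin{theorem}\label{th:lower}
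Let $2/n\le\omega\le1/4$. There are a family $\mathcal P$ of matrices that follow two-class blockmodels, with densities $\rho\in[3\omega/4,5\omega/4]$, and a matrix $\hat\theta\in[0,1]^{2\times2}$, such that Assumptions \ref{as:1} and \ref{as:2} hold throughout $\mathcal P$ with $c=3$, and the following hold.
\begin{enumerate}
\item[(a)] For every estimator $\check P$, possibly randomized, there is $P\in\mathcal P$ under which
\[
\cK(P,\check P)\ge (n-1)/640
\]
with probability at least $1/7$.
\item[(b)] If every $\check P_e$ is an entry of $\hat\theta$, then there is $P\in\mathcal P$ under which
\[
\cK(P,\check P)-\min_{z\in[2]^n}\sum_{i<j}KL(P_{ij},\hat\theta_{z_iz_j})\ge(n-1)\sqrt{n\omega}/100
\]
with probability at least $1/7$.
\end{enumerate}
\end{theorem}

After division by $n^2\rho$, part (a) shows that the rate in \eqref{eq:new} is optimal for each fixed $K\ge2$. Part (b) shows that the rate in \eqref{eq:choi} cannot be improved for either the randomized or the MAP estimate of \cite{choi}.

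\paragraph{Remark} The linear dependence on $K$ is not optimal when computation is unlimited. There is evidence that it is optimal in polynomial time. Under a low-degree conjecture, and for $K\le n^{o(1)}$, efficient algorithms cannot estimate symmetric blockmodels with squared Frobenius error $o(Kn\rho)$; see \cite[Theorem 2.4]{ding}, and also \cite{luo}. Those models have $P_e=O(\rho)$, so an estimate with KL error $o(nK)$ would achieve this accuracy after truncation. We have not optimized the constant $2500$, and we do not prove exponential tails for $\xi$.

\section{Numerical Optimization}\label{sec:num}

The term $\tau(X)^2$ has a semidefinite representation. It is the largest $u$ for which some symmetric $Z$ and some $y\in\mathbb R$ satisfy
\[
\begin{bmatrix}X&Z\\Z&uI\end{bmatrix}\succeq0,\qquad y^2\le u\le y+\tr Z.
\]
Indeed, these constraints give $Z^2\preceq uX$. By operator monotonicity of the square root, $Z\preceq\sqrt u\,X^{1/2}$, and so $u\le\sqrt u\,\tau(X)$. The value $u=\tau(X)^2$ is attained at $Z=\tau(X)X^{1/2}$ and $y=\tau(X)$. Thus \eqref{eq:sdp} is a semidefinite program with logarithmic terms in its objective, of the type treated in \cite{maxdet}.

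An exact solution is not needed. The proofs of Theorems \ref{th:main} and \ref{th:rank} allow $U_e$ and $\bar U_e$ in \eqref{eq:Phat} to be replaced by any numbers
\begin{equation}\label{eq:approx}
V_e\in[U_e,\,U_e+1/n],\qquad\bar V_e\in[\bar U_e,\,\bar U_e+1/n].
\end{equation}

Such numbers can be found in time polynomial in $n$. Work in the space of symmetric block-diagonal matrices. The Frobenius ball of radius $1/4$ about $\diag(I+\mathbf 1\mathbf 1^T,I)$ lies in $\cX\cap\{\|X\|_F\le2n\}$, and $J_A\le Cn^3$ on that ball. Therefore
\[
\{(X,u):X\in\cX,\ \|X\|_F\le2n,\ J_A(X)\le u\le Cn^3+1\}
\]
is a convex body of polynomial diameter that contains a known ball of constant radius. It contains $(\hat X(A),\min J_A)$ by Lemma \ref{le:sol}. Weak membership in it can be tested in polynomial time by approximating eigenvalues and logarithms. The ellipsoid method then minimizes $u$ over the body to accuracy $\delta$, in time polynomial in $n$ and $\log(1/\delta)$ \cite[Section 4.3]{gls}.

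By strong convexity, this locates $\hat X(A)$ to any inverse polynomial accuracy. On the set of $X\succeq0$ with $\|X\|_F\le2n$, the map $X\mapsto U_e$ is H\"older continuous with exponent $1/2$ and a polynomial constant. This follows from $\tau\ge1$ and the standard bounds
\begin{gather*}
\|X^{1/2}-Y^{1/2}\|_{\rm op}\le\|X-Y\|_{\rm op}^{1/2},\\
\|\min(X,I)-\min(Y,I)\|_F\le\|X-Y\|_F.
\end{gather*}
We can thus compute $U_e$ to within $1/(2n)$ and add $1/(2n)$. The same applies to $\bar U_e$.

\section{Examples}\label{sec:ex}

We record three consequences of the theorems. The estimate $\hat P$ is the same in all of them.

\subsection{Structured Blockmodels}

If $P$ follows a $K$-class blockmodel, then Theorem \ref{th:main} gives $\E\,\cK(P,\hat P)\le2500\,nK$. This covers the community and overlapping-community models of \cite{choi}, without knowledge of their structure or parameters. It also covers very small classes, blocks of probability $0$ or $1$, and connection probabilities of different orders of magnitude.

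\subsection{Degree-Corrected Blockmodels}

A degree-corrected blockmodel \cite{karrer} has entries $Q_{ij}=\psi_i\psi_j\theta_{z_iz_j}$, with $\psi_i\ge0$.

\begin{corollary}
For every $P$ and every $K$-class degree-corrected blockmodel $Q\in[0,1]^{n\times n}$,
\[
\E\,\cK(P,\hat P)\le\cK(P,Q)+2500\,n(K+1)+\frac14\sum_eQ_e^2.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:rank} with $G_{ij}=\sqrt{Q_{ij}}$ and $\bar G_{ij}=1-Q_{ij}/2$. Their ranks are at most $K$ and $K+1$, and $G_e^2+\bar G_e^2-1=Q_e^2/4$.
\end{proof}

The last term is $O(n)$ whenever $\max_eQ_e=O(n^{-1/2})$.

\subsection{Latent Space Models}

Since the constants do not depend on $K$, the number of classes can be balanced against the approximation error.

\begin{corollary}
Let $P_{ij}=\alpha\,g(y_i,y_j)^2$ for $i\ne j$, where $1/n\le\alpha\le1/2$ and $y_1,\dots,y_n\in[0,1]^d$ are arbitrary. Suppose that $g:[0,1]^{2d}\to[0,1]$ is symmetric and $\Lambda$-Lipschitz in the supremum norm. Then
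\[
\frac{\E\,\cK(P,\hat P)}{n^2\alpha}\le(4\Lambda^2+2500\cdot2^d)\,(n\alpha)^{-2/(d+2)}.
\]
\end{corollary}

\begin{proof}
Divide $[0,1]^d$ into $K=m^d$ cubes of side $1/m$. Let $z_i$ be the cube containing $y_i$, and let $\theta_{ab}$ be the supremum of $\alpha g^2$ over the product of cubes $a$ and $b$. The resulting $Q\in\mathcal B_K$ has $P_e\le Q_e\le1/2$. Dyads with $Q_e=0$ contribute nothing, and the others satisfy
\[
KL(P_e,Q_e)\le\frac{(Q_e-P_e)^2}{Q_e(1-Q_e)}\le8\big(\sqrt{Q_e}-\sqrt{P_e}\big)^2\le\frac{8\alpha\Lambda^2}{m^2}.
\]
Apply Theorem \ref{th:main} with $m=\lceil(n\alpha)^{1/(d+2)}\rceil$.
\end{proof}

The exponent is the one that \cite{xu} obtains in squared loss. Here it holds in KL loss, with no logarithmic degree condition, and $g$ may vanish.

\appendix

\section{Proof of Theorems \ref{th:main} and \ref{th:rank}}

\subsection{Intermediate Results}

All four lemmas are deterministic, and $A$ denotes an arbitrary adjacency matrix. They are proved in Section \ref{sec:lemmas}.

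Lemma \ref{le:curv} quantifies the curvature of the last term of \eqref{eq:sdp}. At $X\succ0$, the gradient of $\tau^2$ is $\tau(X)X^{-1/2}$. The Bregman divergence of $-\tau^2$ is therefore
\[
B(X',X)=\tau(X)^2+\tau(X)\ip{X^{-1/2},X'-X}-\tau(X')^2.
\]

\begin{lemma}\label{le:curv}
Let $X\succ0$ and $X'\succeq0$ have square roots $S$ and $S'$. Then $B(X',X)\ge0$, and every vector $p$ satisfies
\[
\|(S'-S)p\|^2\le\frac{B(X',X)}{\tau(X)}\,\big(p^TSp+p^TXp\big).
\]
In particular, $\tau^2$ is concave on the positive semidefinite cone.
\end{lemma}

Lemma \ref{le:sol} collects basic properties of the solution.

\begin{lemma}\label{le:sol}
The function $J_A$ has a unique minimizer $X$ on $\cX$. It satisfies $X\succ0$ and $\|X\|_F^2\le n$. With $R=R(X)$, we have $R_e>0$ whenever $A_e=1$, and
\[
\sum_eA_e\big(R_e^2+R_e^{-2}\big)\le Cn^2.
\]
\end{lemma}

Lemma \ref{le:stab} is the key step. It controls the effect of adding one edge.

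\begin{lemma}\label{le:stab}
Suppose that $A_e=0$, and let $A'$ be obtained from $A$ by adding the edge $e$. Let $R=R(\hat X(A))$ and $R'=R(\hat X(A'))$, and let $s_e$ be computed from $A$ by \eqref{eq:s}. Then
\[
(R'_e)^2\le R_e^2+s_e\qquad\text{and}\qquad\sum_fA_f\log^2\frac{R'_f}{R_f}\le1.
\]
\end{lemma}

Lemma \ref{le:basic} bounds the in-sample loss together with the total amount of smoothing.

\begin{lemma}\label{le:basic}
Let $R=R(\hat X(A))$, and let $G\in[0,1]^{n\times n}$ be symmetric with rank at most $k$, where $k\ge1$. Then
\[
\sum_e\big(R_e^2+s_e-A_e\log R_e^2\big)\le\sum_e\big(G_e^2-A_e\log G_e^2\big)+1240\,nk.
\]
\end{lemma}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:rank}}

We prove both theorems for $\hat P_e=V_e/(V_e+\bar V_e)$, where $V_e$ and $\bar V_e$ satisfy \eqref{eq:approx}. This includes \eqref{eq:Phat}.

\begin{proof}[Proof of Theorem \ref{th:rank}]
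We may assume that $\cK(P,Q)<\infty$. Then $G_e>0$ when $P_e>0$, and $\bar G_e>0$ when $P_e<1$.

Write $R=R(\hat X(A))$. Let $A^{e\to t}$ be $A$ with dyad $e$ set to $t\in\{0,1\}$, and define
\[
L_e=R_e\big(\hat X(A^{e\to1})\big)^2>0.
\]
This quantity has three properties:
\begin{equation}\label{eq:L}
L_e\text{ does not depend on }A_e;\qquad L_e=R_e^2\text{ if }A_e=1;\qquad L_e\le V_e.
\end{equation}
The first two hold by definition. The third follows from the second if $A_e=1$, and from Lemma \ref{le:stab} if $A_e=0$. Define $\bar L_e$ in the same way from $\bar A$.

Using $\log t\le t-1$ and \eqref{eq:L}, we obtain
\begin{align*}
&KL(P_e,\hat P_e)-KL(P_e,Q_e)\\
&\quad=P_e\log\frac{Q_e}{V_e}+(1-P_e)\log\frac{1-Q_e}{\bar V_e}+\log(V_e+\bar V_e)\\
&\quad\le\Big[V_e-G_e^2-P_e\log\frac{L_e}{G_e^2}\Big]+\Big[\bar V_e-\bar G_e^2-(1-P_e)\log\frac{\bar L_e}{\bar G_e^2}\Big]\\
&\qquad+(G_e^2+\bar G_e^2-1).
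\end{align*}
Let $\mathcal D=\{e:0<P_e<1\}$, and set
\[
\xi_1=\sum_{e\in\mathcal D}(A_e-P_e)\log\frac{L_e}{G_e^2},\qquad
\xi_0=\sum_{e\in\mathcal D}\big(\bar A_e-(1-P_e)\big)\log\frac{\bar L_e}{\bar G_e^2}.
\]
Almost surely $A_e=P_e$ for $e\notin\mathcal D$. By the second property in \eqref{eq:L}, the first brackets sum to
\[
\sum_e\Big[V_e-G_e^2-A_e\log\frac{R_e^2}{G_e^2}\Big]+\xi_1\le1240\,nk+\frac n2+\xi_1,
\]
where we used Lemma \ref{le:basic} and \eqref{eq:approx}. The same argument for $\bar A$ bounds the sum of the second brackets. With $\xi=\xi_1+\xi_0$, we conclude that almost surely
\begin{equation}\label{eq:path}
\cK(P,\hat P)\le\cK(P,Q)+\sum_e(G_e^2+\bar G_e^2-1)+2500\,nk+\xi.
\end{equation}
Since $L_e$ and $\bar L_e$ are independent of $A_e$, we have $\E\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $K$ attaining the minimum in the theorem, and $Q\in\mathcal B_K$ attaining $\OPT_K(P)$. These choices depend only on $P$. By optimality, $Q_e$ is the average of $P$ over the dyads that join the same pair of classes as $e$. It follows that $0<Q_e<1$ on $\mathcal D$, and that
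\begin{equation}\label{eq:avg}
\sum_{e\in\mathcal D}\frac{P_e}{Q_e}\le\binom n2,\qquad\sum_{e\in\mathcal D}\frac{1-P_e}{1-Q_e}\le\binom n2.
\end{equation}
Apply \eqref{eq:path} with $G_{ij}=\sqrt{Q_{ij}}$, $\bar G_{ij}=\sqrt{1-Q_{ij}}$ and $k=K$. This gives the stated inequality with $\E\xi=0$. It remains to bound $\E\xi^2$.

All sums below are over $\mathcal D$. Let $v_e=P_e(1-P_e)$, $v=\sum_ev_e$ and $\phi_e=\log(L_e/Q_e)$. Write $\partial_f\phi(A)=\phi(A^{f\to1})-\phi(A^{f\to0})$. We use the discrete Skorokhod isometry (see \cite{privault}):
\begin{equation}\label{eq:iso}
\E\xi_1^2=\sum_ev_e\,\E\phi_e^2+\sum_{e\ne f}v_ev_f\,\E[\partial_f\phi_e\,\partial_e\phi_f].
\end{equation}
To check a cross term, condition on all dyads other than $e$ and $f$. Then $(A_f-P_f)\phi_e$ and $(A_e-P_e)\phi_f$ are independent, with means $v_f\,\partial_f\phi_e$ and $v_e\,\partial_e\phi_f$.

Consider the second sum in \eqref{eq:iso}. The variable $\partial_f\phi_e$ is independent of $A_e$, and $v_e\le\E A_e$. By $ab\le(a^2+b^2)/2$, the sum is at most
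\[
\sum_fv_f\,\E\sum_{e\ne f}A_e(\partial_f\phi_e)^2.
\]
When $A_e=1$, we have
\[
\partial_f\phi_e=2\log\frac{R_e(\hat X(A^{f\to1}))}{R_e(\hat X(A^{f\to0}))}.
\]
The inner sum is thus at most $4$ by Lemma \ref{le:stab}, and the total is at most $4v$.

For the first sum in \eqref{eq:iso}, use $\log^4t\le C\max(t,1/t)$ for $t>0$. By \eqref{eq:L}, Lemma \ref{le:sol} and \eqref{eq:avg},
\[
\sum_ev_e\,\E\phi_e^4\le C\,\E\sum_eA_e(R_e^2+R_e^{-2})+C\sum_e\frac{P_e}{Q_e}\le Cn^2.
\]
The Cauchy--Schwarz inequality gives $\sum_ev_e\,\E\phi_e^2\le Cn\sqrt v$. Since $v\le n^2\rho$ and $\rho\le1$, we get $\E\xi_1^2\le Cn^2\sqrt\rho$.

The complementary graph has the same variances $v_e$. The same argument, with the second half of \eqref{eq:avg}, therefore gives $\E\xi_0^2\le Cn\sqrt v+4v\le Cn^2\sqrt\rho$. This proves the theorem.
\end{proof}

\subsection{Proof of Lemmas \ref{le:curv}--\ref{le:basic}}\label{sec:lemmas}

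We use two elementary facts. First, every $X\in\cX$ has $\ip{X^{(1)},X^{(2)}}\ge0$, so
\begin{equation}\label{eq:frob}
\sum_eR_e(X)^2\le\frac12\|R(X)\|_F^2\le\frac n2\|X\|_F^2.
\end{equation}
Second, if $M$ is symmetric with nonnegative entries, then $X_M=n^{-1/2}\diag(M_+,M_-)$ lies in $\cX$ and satisfies
\begin{equation}\label{eq:lift}
R(X_M)=M,\qquad n\|X_M\|_F^2=\|M\|_F^2,\qquad\rank X_M=\rank M.
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:curv}]
Let $\tau=\tau(X)$, $\gamma=\tau(X')/\tau$ and $D=S'-\gamma S$. Since $\tr S=\tau-1$ and $\tr S'=\gamma\tau-1$,
\[
\tr(S^{-1}D^2)=\tr(S^{-1}X')-2\gamma(\gamma\tau-1)+\gamma^2(\tau-1).
\]
By definition, $B(X',X)/\tau=1+\tr(S^{-1}X')-\gamma^2\tau$. Comparing the two expressions gives
\begin{equation}\label{eq:breg}
\frac{B(X',X)}{\tau}=\|DS^{-1/2}\|_F^2+(\gamma-1)^2\ge0.
\end{equation}
Hence $\tau^2$ is concave on positive definite matrices, and by continuity on their closure. Next, $S'-S=D+(\gamma-1)S$, so
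\[
\|(S'-S)p\|\le\|DS^{-1/2}\|_F\sqrt{p^TSp}+|\gamma-1|\sqrt{p^TXp}.
\]
The claimed bound follows from the Cauchy--Schwarz inequality and \eqref{eq:breg}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:sol}]
By Lemma \ref{le:curv}, $J_A-\frac n2\|\cdot\|_F^2$ is convex. The function $J_A$ is also lower semicontinuous and finite somewhere on $\cX$. It therefore has a unique minimizer $X$, and $R_e>0$ whenever $A_e=1$.

Suppose that $X$ is singular. Replacing $X$ by $X+\epsilon I$ leaves $R$ unchanged and raises $\tau$ by at least $\sqrt\epsilon$. The objective then changes by at most $O(\epsilon)-2\sqrt\epsilon$, which is negative for small $\epsilon$. Hence $X\succ0$.

It follows that $J_A$ is differentiable at $X$. With $\tau=\tau(X)$,
\begin{equation}\label{eq:grad}
\ip{\nabla J_A(X),Y}=n\ip{X,Y}-2\sum_eA_e\frac{R_e(Y)}{R_e}+44n\tr Y-\tau\ip{X^{-1/2},Y}.
\end{equation}
Because $\cX$ is a convex cone, this expression vanishes at $Y=X$ and is nonnegative for all $Y\in\cX$.

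Take $Y=X$, and put $t=\tr X^{1/2}$. Then $\tau t=t+t^2\le1+2t^2\le1+4n\tr X$. Therefore
\[
n\|X\|_F^2\le2\sum_eA_e+1\le n^2.
\]
By \eqref{eq:frob}, this also gives $\sum_eR_e^2\le n^2/2$.

Now take $Y=X_M$, where $M$ is symmetric with zero diagonal and $M_e=A_e/R_e$. The last term of \eqref{eq:grad} is nonpositive. Also $\tr Y\le\sqrt n\,\|Y\|_F$, since $\rank Y\le n$. Thus
\[
\|M\|_F^2=2\sum_eA_eR_e^{-2}\le n\|X\|_F\|Y\|_F+44n^{3/2}\|Y\|_F\le45n\|M\|_F.
\]
So $\|M\|_F\le45n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:stab}]
Let $X=\hat X(A)$, $X'=\hat X(A')$, $H=X'-X$ and $B=B(X',X)$.

\emph{Step 1: optimality.} We have $\ip{\nabla J_A(X),H}\ge0$ and $\ip{\nabla J_{A'}(X'),H}\le0$. Since $J_{A'}=J_A-2\log R_e(\cdot)$, these imply
\[
\ip{\nabla J_A(X')-\nabla J_A(X),H}\le\eta,\qquad\text{where }\eta=\frac{2(R'_e-R_e)}{R'_e}.
\]
The term $-\tau^2$ contributes $B(X',X)+B(X,X')\ge B$ to the left side. Evaluating the other terms, and using $R_e\ge0$, we obtain
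\begin{equation}\label{eq:energy}
n\|H\|_F^2+B+2\sum_fA_f\frac{(R'_f-R_f)^2}{R_fR'_f}\le\eta\le2.
\end{equation}
The second claim of the lemma follows, because $\log^2t\le(t-1)^2/t$ for $t>0$. We also see that $\eta\ge0$, so $R'_e\ge R_e$.

\emph{Step 2: large eigenvalues.} Write $e=(i,j)$, and let $u_1,\dots,u_n$ be the standard basis of $\mathbb R^n$. Put $a=(u_i,u_i)$ and $b=(u_j,-u_j)$ in $\mathbb R^{2n}$. Then
\[
R'_e-R_e=\sqrt n\,a^THb,
\]
and every block-diagonal $M$ has $a^TMa=[M]_i$ and $b^TMb=[M]_j$.

Let $\Pi$ be the spectral projection of $X$ onto the eigenvalues greater than $1$. Put $p=(I-\Pi)a$ and $q=(I-\Pi)b$, and let $S=X^{1/2}$. By \eqref{eq:hw},
\begin{equation}\label{eq:split}
h_i=\|\Pi a\|^2+\|Sp\|^2,\qquad\tau(X)\,w_i\ge p^TSp\ge p^TXp.
\end{equation}
The same relations hold with $j,b,q$ in place of $i,a,p$. Now
\[
a^THb-p^THq=\ip{H,\ (\Pi a)b^T+p(\Pi b)^T}.
\]
The two rank-one matrices are orthogonal, since $\Pi a\perp p$. Also $\|b\|^2=2$ and $\|p\|^2\le2$. Hence
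\begin{equation}\label{eq:top}
a^THb-p^THq\le\|H\|_F\sqrt{2(h_i+h_j)}.
\end{equation}

\emph{Step 3: small eigenvalues.} Let $N=(X')^{1/2}-S$, so that $H=SN+NS+N^2$. Lemma \ref{le:curv} and \eqref{eq:split} give $\|Np\|^2\le2Bw_i$ and $\|Nq\|^2\le2Bw_j$. Therefore
\begin{align*}
p^THq&\le\|Sp\|\,\|Nq\|+\|Np\|\,\|Sq\|+\|Np\|\,\|Nq\|\\
&\le\sqrt{2B}\,\Big(\sqrt{h_iw_j}+\sqrt{w_ih_j}+2\sqrt{w_iw_j}\Big).
\end{align*}
In the last term we used $\sqrt{2B}\le2$, which holds by \eqref{eq:energy}. With $\kappa=h_iw_j+w_ih_j+2w_iw_j$, the Cauchy--Schwarz inequality for four summands yields
\begin{equation}\label{eq:tail}
p^THq\le\sqrt{8B\kappa}.
\end{equation}

\emph{Step 4: conclusion.} Combining \eqref{eq:top}, \eqref{eq:tail} and \eqref{eq:energy}, and using Cauchy--Schwarz once more, we get
\[
(R'_e-R_e)^2\le\big(n\|H\|_F^2+B\big)\big(2(h_i+h_j)+8n\kappa\big)\le\frac{\eta\,s_e}4=\frac{(R'_e-R_e)\,s_e}{2R'_e}.
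\]
It follows that $(R'_e)^2-R_e^2\le2R'_e(R'_e-R_e)\le s_e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:basic}]
We may assume that $k\le n$ and that the right side is finite. Let $X=\hat X(A)$. Let $\sigma_1\ge\dots\ge\sigma_{2n}$ and $\sigma_1^*\ge\dots\ge\sigma_{2n}^*$ be the eigenvalues of $X$ and $X_G$. By \eqref{eq:lift}, $\sigma_l^*=0$ for $l>k$, and $\sum_l(\sigma^*_l)^2\le n$. Put
\[
\mu=\sum_{l\le k}|\sigma_l-\sigma_l^*|,\qquad T=\sum_{l>k}\sigma_l.
\]
The Hoffman--Wielandt inequality states that $\sum_l(\sigma_l-\sigma_l^*)^2\le\|X-X_G\|_F^2$. Hence
\begin{equation}\label{eq:b1}
\|X-X_G\|_F^2\ge\frac{\mu^2}k,\qquad\text{and also}\qquad\tr X_G-\tr X\le\mu-T.
\end{equation}

By H\"older's inequality, $\sum_l\sqrt{\sigma_l^*}\le k^{3/4}n^{1/4}\le\sqrt{nk}$. Since $\sqrt{\sigma_l}\le\sqrt{\sigma_l^*}+|\sigma_l-\sigma_l^*|^{1/2}$, we get $\tau(X)\le2\sqrt{nk}+\sqrt{2n(\mu+T)}$. Thus
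\begin{equation}\label{eq:b2}
\tau(X)^2\le8nk+4n(\mu+T).
\end{equation}

Next, $\sum_iw_i\le1$ and $\sum_ih_i=\sum_l\min(\sigma_l,1)\le k+T$. Summing \eqref{eq:s} over dyads gives
\begin{equation}\label{eq:b3}
\sum_es_e\le8n(k+T)+32n(k+T+1)=40n(k+T)+32n.
\end{equation}

Strong convexity gives $J_A(X)+\frac n2\|X-X_G\|_F^2\le J_A(X_G)$. We also have \eqref{eq:frob}, and $\frac n2\|X_G\|_F^2\le\sum_eG_e^2+n/2$. Together these imply
\begin{multline*}
\sum_e\big(R_e^2-A_e\log R_e^2\big)-\sum_e\big(G_e^2-A_e\log G_e^2\big)\\
\le\frac n2+44n(\tr X_G-\tr X)+\tau(X)^2-\frac n2\|X-X_G\|_F^2.
\end{multline*}
Add $\sum_es_e$ to both sides and apply \eqref{eq:b1}--\eqref{eq:b3}. The coefficient of $nT$ is $-44+4+40=0$. What remains on the right is
\[
n\Big(32.5+48k+48\mu-\frac{\mu^2}{2k}\Big)\le n\,(32.5+48k+1152k)\le1240\,nk.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

The proof is an application of Assouad's method. We use the standard bounds
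\begin{equation}\label{eq:kl}
\frac{(p-q)^2}{2\max(p,q)}\le KL(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\epsilon=1/(4\sqrt{n\omega})$, so that $\epsilon\le1/4$. The family $\mathcal P$ consists of the matrices with off-diagonal entries
\[
P^x_{ij}=\omega(1+\epsilon x_ix_j),\qquad x\in\{-1,1\}^n.
\]
These entries lie in $[3\omega/4,5\omega/4]$, and hence so does $\rho$. In particular, Assumption \ref{as:1} holds.

Let $r=(2^\omega-1)/(2-2^\omega)$, which lies in $[\omega/2,\omega]$ because $\omega\le1/4$. Let $\theta_0$ and $\theta_1$ be the probabilities with odds $r$ and $2r$. Let $\hat\theta$ have $\theta_1$ on the diagonal and $\theta_0$ off it. Then Assumption \ref{as:2} holds with $c=3$. Since $(1-\theta_0)/(1-\theta_1)=2^\omega$,
\begin{equation}\label{eq:indiff}
KL(p,\theta_0)-KL(p,\theta_1)=(p-\omega)\log2,\qquad p\in[0,1].
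\end{equation}
Taking $p=\theta_0$ and $p=\theta_1$ shows that $\theta_0<\omega<\theta_1$.

Given $\check P$, guess that $x_ix_j=1$ if $\check P_{ij}>\omega$, and that $x_ix_j=-1$ otherwise. Let $F$ be the fraction of dyads guessed wrongly, and draw $x$ uniformly at random.

Changing the sign of $x_i$ changes $n-1$ edge probabilities, each by $2\omega\epsilon$. Every edge probability $q$ satisfies $q(1-q)\ge\omega/2$. By \eqref{eq:kl}, the two laws of $A$ have KL divergence at most $8n\omega\epsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, conditionally on all signs except $x_i$, the guess for $(i,j)$ is wrong with probability at least $1/4$.

It follows that $\E F\ge1/4$ for some fixed $x$. Put $P=P^x$. As $F\le1$, we have $F\ge1/8$ with probability at least $1/7$. We work on this event.

(a) On a wrongly guessed dyad, $\omega$ lies between $P_e$ and $\check P_e$. By \eqref{eq:kl},
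\[
KL(P_e,\check P_e)\ge KL(P_e,\omega)\ge\frac{2\omega\epsilon^2}5=\frac1{40n}.
\]
There are at least $n(n-1)/16$ such dyads, so $\cK(P,\check P)\ge(n-1)/640$.

(b) Let $z$ be the labeling given by the signs of $x$. On a correctly guessed dyad, $\check P_{ij}=\hat\theta_{z_iz_j}$. On a wrongly guessed dyad, \eqref{eq:indiff} shows that the loss of $\check P_{ij}$ exceeds that of $\hat\theta_{z_iz_j}$ by $\omega\epsilon\log2$. The total excess is therefore at least
\[
\frac{n(n-1)}{16}\,\omega\epsilon\log2=\frac{\log2}{64}(n-1)\sqrt{n\omega}\ge\frac{(n-1)\sqrt{n\omega}}{100}.\qedhere
\]
\end{proof}

\end{document}
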